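# A Short Proof of the Approximation Guarantee for Decomposed Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposed policy iteration ($\mathsf{DecompPI}$) allocates scarce health interventions using data from a randomized pilot. For a two-state model of patient behavior, the main theorem of Baek, Boutilier, Farias, Jónasson and Yoeli states that it attains at least a fraction $1/(2(1+\gamma\bar M))$ of the best possible improvement over never intervening. We give a short, self-contained proof with the same constant and the same assumptions. A linear recursion and a one-step drift inequality replace the counterfactual trajectories and the charging argument of the original. Our proof also avoids an incorrect formula for the intervention values on which the original relies. The companion guarantee for estimated intervention values follows by changing one line.

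## 1. Introduction

Programs that support treatment adherence can usually contact only a few patients each day. Baek et al. (2025) propose to rank patients by the long-run benefit of one contact, as measured under a pilot policy, and to contact those at the top. Their main theorem compares this policy, $\mathsf{DecompPI}$, with the optimal one. It credits each policy only for its *improvement* over doing nothing, which matters because patients may resume treatment unprompted.

The policy is simple, but its analysis takes six propositions, five lemmas and three claims. This leads us to ask: *can the guarantee be read directly from the one-step dynamics of a patient?*

### 1.1. What Makes the Existing Proof Long?

The existing proof has three main ingredients.

1. It splits each transition into three stages, couples policies through four families of Bernoulli variables, and attaches a counterfactual trajectory to every intervention.
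2. It charges certain interventions of the optimal policy to earlier interventions of the algorithm. The charging map must be shown to be injective, and durations must be compared conditionally on events defined through random times.
3. It writes the intervention values as means of truncated geometric variables and bounds their ratio.

### 1.2. This Paper

Our first contribution is a proof that needs none of these constructions (Appendix A2). A patient's probability of adhering tomorrow is affine in today's state and action, so rewards and intervention values come from one scalar recursion. The charging argument becomes a one-step inequality, checked in two cases. What remains is an elementary comparison of two geometric sums.

Our second contribution is a repair. The formula in the third ingredient is incorrect, and the ratio bound derived from it can fail (Appendix A3). We work with the correct values and still obtain the stated constant.

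## 2. Literature Review

### 2.1. Decomposed Policy Iteration

The model, the policy and both theorems below are due to Baek et al. (2025), and we know of no proof other than theirs. We retain two of their ideas. One is to express a policy's improvement through *null intervention values* (their Proposition A1). The other is to divide the optimal policy's interventions according to whether the patient was available to the algorithm. We prove everything that we use. Statement numbers, and our comments on their proof, refer to the arXiv version.

### 2.2. Reusable Resources and Standard Tools

Baek et al. adapt the coupling by which Gong et al. (2022) show that a myopic policy is $1/2$-competitive for reusable resources. Baek and Wang (2023) sharpen that ratio for matching, and we borrow their term *lost* for an allocation that the algorithm cannot copy. Like Baek et al., they map each lost allocation to an earlier one. We instead compare expected cumulative counts.

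Our other tools are standard. We couple chains through common uniform variables (see Lindvall 1992). The second equality in (A2) is an instance of the performance difference lemma of Kakade and Langford (2002), although we derive it directly.

## 3. Model and Policy

### 3.1. Two-State Model

An instance has patients $i\in[N]$, time steps $t\in[T]$, and a budget of $B$ interventions per step. Patient $i$ has a state $S_{it}\in\{0,1\}$, with $S_{i1}$ given. Left alone, the patient moves from 0 to 1 with probability $p_i\in[0,1/2]$ and from 1 to 0 with probability $g_i\in[0,1/2]$. An intervention raises the first probability by $\tau_i\in[0,1-p_i]$ and has no effect in state 1. Patients move independently given their states and actions. We take $p_i+g_i>0$, as is needed for the constant $\bar M$ below to be defined.

Let $A_{it}$ indicate that patient $i$ is in state 0 and receives an intervention at time $t$, and put $\rho_i=1-p_i-g_i\in[0,1)$. Then

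$$
\Pr(S_{i,t+1}=1\mid\text{states and actions up to time }t)=p_i+\rho_iS_{it}+\tau_iA_{it}. \tag{1}
$$

The name of a policy also stands for its expected reward, $\mathbb E\sum_{t=1}^T\sum_{i=1}^N S_{i,t+1}$. The policy $\mathsf{OPT}$ maximizes this reward subject to the budget, and $\mathsf{NULL}$ never intervenes.

### 3.2. The $\mathsf{DecompPI}$ Policy

Fix $\gamma\in(0,1)$. The pilot policy $\mathsf{RAND}(\gamma)$ treats each patient in state 0 with probability $\gamma$, independently across patients and steps. Suppose patient $i$ is in state 0 at time $t$, receives action $A\in\{0,1\}$, and follows the pilot policy afterwards. Let $q_{it}(A)$ be the resulting expectation of $\sum_{s=t}^TS_{i,s+1}$. The *intervention value* is

$$
z_{it}=q_{it}(1)-q_{it}(0).
$$

At time $t$, an *index policy* selects a set of at most $B$ patients in state 0 with the largest total index, breaking ties arbitrarily. $\mathsf{DecompPI}(\gamma)$ is the index policy with indices $z_{it}$.

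Two further conventions of Baek et al. do not affect the policy's reward. They assign a value to state 1, but it is never positive. They also set $q$ to zero at states that the pilot cannot reach. No policy reaches those states, because the pilot takes both actions in state 0 with positive probability.

## 4. Theoretical Guarantees

### 4.1. Performance Guarantee

Define

$$
\bar M=\max_{i\in[N]}\frac{\tau_i(1-p_i-g_i)}{(p_i+g_i)(1-p_i)}.
$$

**Theorem 1 (Main Result; Baek et al., Theorem 2).** *For every instance and every $\gamma\in(0,1)$,*

$$
\mathsf{DecompPI}(\gamma)-\mathsf{NULL}\;\ge\;\frac{1}{2(1+\gamma\bar M)}\,(\mathsf{OPT}-\mathsf{NULL}).
$$

The proof is in Appendix A2. For intuition, run the algorithm and $\mathsf{OPT}$ side by side. Call an intervention of $\mathsf{OPT}$ *lost* if the algorithm has that patient in state 1 at the time. The algorithm could have copied all the other interventions, so its index rule accounts for them.

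A lost intervention requires the algorithm to be ahead of $\mathsf{OPT}$ on that patient. Each intervention of the algorithm adds at most $\tau_i$ to this lead in expectation, and each lost intervention removes at least $\tau_i$. Hence, in expectation, lost interventions never outnumber the algorithm's own.

### 4.2. Robustness to Estimation Error

**Theorem 2 (Baek et al., Theorem 3).** *Let $0<c_1\le1\le c_2$, and let $\mathsf{ALG}$ be an index policy whose index for patient $i$ at time $t$ lies in $[c_1z_{it},\,c_2z_{it}]$. Then*

$$
\mathsf{ALG}-\mathsf{NULL}\;\ge\;\frac{c_1}{c_2}\cdot\frac{1}{2(1+\gamma\bar M)}\,(\mathsf{OPT}-\mathsf{NULL}).
$$

## 5. Conclusions and Future Directions

The guarantee for $\mathsf{DecompPI}$ follows from one-step calculations with the affine transition rule (1). We have not determined the best possible dependence on $\gamma\bar M$. It would also be useful to find an analogue of the drift inequality (A5) for patients with more than two states.

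---

# E-companion

## A1. Table of Notation

Fix a policy $\mathsf{ALG}$. Unmarked states and actions belong to $\mathsf{ALG}$, a star marks $\mathsf{OPT}$, and a superscript $0$ marks $\mathsf{NULL}$. A sum without limits runs over $i\in[N]$ and $t\in[T]$.

| Notation | Meaning |
|---|---|
| $H_t(x)=1+x+\dots+x^{T-t}$ | Geometric sum over the remaining horizon |
| $r_i=\rho_i-\gamma\tau_i$ | Counterpart of $\rho_i$ under the pilot (possibly negative) |
| $\bar z_{it}=\tau_iH_t(\rho_i)\ge0$ | Null intervention value |
| $a_{it}=\mathbb E[A_{it}]$, $\ a^*_{it}=\mathbb E[A^*_{it}]$ | Intervention probabilities |
| $m_{it}=\mathbb E[S_{it}-S^0_{it}]$ | Expected gain in state over $\mathsf{NULL}$ |
| $K=1+\gamma+2\gamma\bar M$ | Constant of Step 3 |

## A2. Proof of Theorems 1 and 2

We drive all policies by the same independent uniform variables $U_{it}$ on $[0,1]$:

$$
S_{i,t+1}=\mathbf 1\{U_{it}\le p_i+\rho_iS_{it}+\tau_iA_{it}\}. \tag{A1}
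$$

By (1), each policy has its correct law. Let $b_{it}=\mathbb E[S_{it}A^*_{it}]$ be the probability of a lost intervention, so that $0\le b_{it}\le a^*_{it}$. We state three steps, deduce the theorems, and then prove the steps.

**Step 1.** A policy's improvement can be written in terms of either $\bar z$ or $z$.

**Proposition A1.** *We have $z_{it}=\tau_iH_t(r_i)$, and every policy $\mathsf{ALG}$ satisfies*

$$
\mathsf{ALG}-\mathsf{NULL}=\sum\bar z_{it}\,a_{it}=\sum z_{it}\,(a_{it}+\gamma m_{it}). \tag{A2}
$$

**Step 2.** Lost interventions obey two bounds, one for each expression in (A2).

**Proposition A2.** *Every policy $\mathsf{ALG}$ satisfies $b_{it}\le m_{it}$ for all $i,t$, and $\sum\bar z_{it}b_{it}\le\sum\bar z_{it}a_{it}$.*

**Step 3.** The intervention values control the null intervention values.

**Proposition A3.** *For all $i,t$, we have $\bar z_{it}\le Kz_{it}$. In particular, $z_{it}\ge0$.*

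**Proof of Theorem 1.** Take $\mathsf{ALG}=\mathsf{DecompPI}(\gamma)$. At time $t$, the patients with $A^*_{it}=1$ and $S_{it}=0$ form a set that $\mathsf{ALG}$ could have selected. Taking expectations in the index rule and summing over $t$ gives

$$
\sum z_{it}(a^*_{it}-b_{it})\le\sum z_{it}a_{it}. \tag{A3}
$$

Therefore

$$
\begin{aligned}
\mathsf{OPT}-\mathsf{NULL}
&=\sum\bar z_{it}(a^*_{it}-b_{it}+\gamma b_{it})+(1-\gamma)\sum\bar z_{it}b_{it}
&&\text{(Step 1 for }\mathsf{OPT})\\
&\le K\sum z_{it}(a^*_{it}-b_{it}+\gamma b_{it})+(1-\gamma)\sum\bar z_{it}b_{it}
&&\text{(Step 3)}\\
&\le K\sum z_{it}(a_{it}+\gamma m_{it})+(1-\gamma)\sum\bar z_{it}a_{it}
&&\text{((A3) and Step 2)}\\
&=(K+1-\gamma)(\mathsf{ALG}-\mathsf{NULL})
&&\text{(Step 1).}
\end{aligned}
$$

Since $K+1-\gamma=2(1+\gamma\bar M)$, the theorem follows. ∎

**Proof of Theorem 2.** The index rule now gives (A3) with its right side multiplied by $c=c_2/c_1\ge1$. All terms in the third line of the chain above are nonnegative, so the chain holds with its last two lines multiplied by $c$. ∎

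In the next three subsections, we fix a patient and drop the subscript $i$.

### A2.1. Step 1: Proof of Proposition A1

Under the pilot policy, $\mathbb E[A_s\mid S_s]=\gamma(1-S_s)$, so (1) gives $\mathbb E[S_{s+1}\mid S_s]=p+\gamma\tau+rS_s$. An intervention at time $t$ raises the mean of $S_{t+1}$ by $\tau$, and hence changes the mean of $S_{t+1+k}$ by $\tau r^k$. Summing over $k=0,\dots,T-t$ gives $z_t=\tau H_t(r)$.

Next, take expectations in (1) under $\mathsf{ALG}$ and under $\mathsf{NULL}$, and subtract. We obtain $m_1=0$ and

$$
m_{t+1}=\rho\,m_t+\tau a_t=r\,m_t+\tau(a_t+\gamma m_t). \tag{A4}
$$

Any recursion $m_{t+1}=xm_t+f_t$ with $m_1=0$ has the solution $m_{t+1}=\sum_{s\le t}x^{t-s}f_s$, so that

$$
\sum_{t=1}^Tm_{t+1}=\sum_{t=1}^TH_t(x)f_t.
$$

Applying this to both forms of (A4) and summing over patients proves (A2). ∎

### A2.2. Step 2: Proof of Proposition A2

Since $\rho,\tau\ge0$, induction on (A1) gives $S^0_t\le S_t$ and $S^0_t\le S^*_t$. If $S_tA^*_t=1$, then $S_t=1$ and $S^0_t\le S^*_t=0$. Thus $S_tA^*_t\le S_t-S^0_t$ always, and so $b_t\le m_t$.

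For the second bound, let $D_t=(S_t-S^*_t)^+$, where $x^+=\max\{x,0\}$. We have $D_{t+1}=1$ exactly when $U_t$ exceeds the threshold of $\mathsf{OPT}$ in (A1) but not that of $\mathsf{ALG}$. This gives the equality in

$$
\begin{aligned}
\mathbb E[D_{t+1}\mid S_t,S^*_t,A_t,A^*_t]
&=\big(\rho(S_t-S^*_t)+\tau(A_t-A^*_t)\big)^+\\
&\le D_t+\tau(A_t-S_tA^*_t).
\end{aligned}\tag{A5}
$$

The inequality has two cases.

- If $S_tA^*_t=0$, the positive part is at most $\rho D_t+\tau A_t\le D_t+\tau A_t$.
- If $S_tA^*_t=1$, then $S_t=A^*_t=1$ and $S^*_t=A_t=0$. The inequality reads $(\rho-\tau)^+\le1-\tau$, which holds because $\rho,\tau\le1$.

Take expectations in (A5) and telescope from $D_1=0$. For every $t\in[T]$,

$$
\sum_{s=1}^t\tau(a_s-b_s)\ge\mathbb E[D_{t+1}]\ge0.
$$

Multiply by $\rho^{T-t}$ and sum over $t$. The coefficient of $a_s-b_s$ becomes $\tau\sum_{t=s}^T\rho^{T-t}=\bar z_s$, so $\sum_{s=1}^T\bar z_s(a_s-b_s)\ge0$. Summing over patients completes the proof. ∎

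### A2.3. Step 3: Proof of Proposition A3

Put $n=T-t+1$. Since $(1-x)H_t(x)=1-x^n$, it suffices to show that

$$
K(1-\rho)H_t(r)\ge1-\rho^n. \tag{A6}
$$

Let $\lambda=\gamma\tau/(1-p)$. Then $0\le\lambda\le\gamma$ and $\gamma\bar M(1-\rho)\ge\lambda\rho$. Using $1-p=\rho+g$ and $g\le1/2$, we get

$$
r=(1-\lambda)\rho-\lambda g\ge-\lambda/2
$$

and

$$
K(1-\rho)\ge(1+\lambda)(1-\rho)+2\lambda\rho=1-r+\lambda(1-g)\ge1-r+\lambda/2.
$$

- If $r\ge0$, the left side of (A6) is at least $(1-r)H_t(r)=1-r^n\ge1-\rho^n$, because $r\le\rho$.
- If $r<0$, then $r\ge-1/2$ and $K(1-\rho)\ge1-2r$. Also $r^n\le r^2$, so $H_t(r)=(1-r^n)/(1-r)\ge1+r$. The left side of (A6) is therefore at least $(1-2r)(1+r)=1-r(1+2r)\ge1$. ∎

## A3. The Intervention Values in the Original Proof

This section is not needed for the theorems. In our notation, Lemma A3 of Baek et al. asserts that $z_t=\tau H_t((1-\lambda)\rho)$. Their Proposition A4 deduces that $z_t\ge\bar z_t/(1+\gamma M)$, where $M$ is the patient's term in the maximum defining $\bar M$.

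The correct argument of $H_t$ is $r=(1-\lambda)\rho-\lambda g$. Their derivation follows two copies of a patient and treats them as merged once the copy in state 1 drops to state 0. In that same step, however, the pilot can lift the other copy to state 1, in which case the copies exchange states.

For example, take one patient starting in state 0, with $p=0$, $g=1/2$, $\tau=1$, $\gamma=1/2$ and $T=3$. Under the pilot, the next state is a fair coin flip from either state. An intervention therefore affects one step only, and $z_1=1$, whereas their formula gives $21/16$. Moreover, $M=1$ and $\bar z_1=7/4$, so the claimed bound would require $z_1\ge7/6$.

This is why Step 3 uses a larger constant than $1+\gamma\bar M$. The term $\gamma m_{it}$ in (A2) makes up the difference: it pays for a fraction $\gamma$ of the lost interventions, leaving only a fraction $1-\gamma$ to be charged separately.
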